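# Causal direction between a label and its features under arbitrary invertible mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed additive noise models orient the edge between a categorical label $Y$ and a continuous variable $X$ by asking whether the class-conditional distributions are translates of each other. We study this principle when $X\in\mathbb R^d$ has a density but is recorded in unknown coordinates. The anticausal model is then $X=g(c_Y+N)$, with any measurable injection $g$ and noise of any dimension and distribution. We determine the total variation distance from a given distribution to this class as the limit of a hierarchy of linear programs, with an explicit error bound. With two classes the distance is always zero. With three or more it is positive for an $L^1$-open and dense set of mechanisms $X\to Y$, for every input density and in every dimension. For softmax mechanisms with three distinct slopes in a scalar index having all exponential moments, the distance vanishes exactly when the index itself follows a linear additive noise model. Finally, it is undecidable whether a three-class step mechanism has distance zero for some input density with balanced classes.

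## 1 INTRODUCTION

Whether features cause a class label or are caused by it determines how a classifier behaves under interventions. A joint distribution does not answer this question until the mechanisms are restricted. Yao et al. [2025] proposed the mixed additive noise model (MANM) for this purpose. A categorical variable is the argmax of noisy utilities, and a continuous variable is a function of its parents plus noise. Under $Y\to X$ the classes are therefore translates of one distribution, and $X\to Y$ is identified when they are not.

Being translates is a property of the coordinates, and a nonlinear change of units generally destroys it. The difficulty is greatest in domain generalization, one of the motivations for the MANM. There, the label shifts latent variables that are observed through an unknown injective map [Rosenfeld et al., 2021]. The relevant anticausal model is
$$X=g(c_Y+N),\qquad N\perp\!\!\!\perp Y. \tag{1}$$
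Invertible maps can transform any one density into any other, so it is not clear that (1) restricts the data at all when there are few classes and many dimensions.

We show that it does as soon as there are three classes, and we characterize the closure of the model in total variation. The restrictions arise because translations commute. Given three observed shifts, the model also defines an unobserved class with shift $c_1+c_3-c_2$, and in fact a whole lattice of classes. Every cell of this lattice must be statistically equivalent to the observed one.

**Related Work.** Li et al. [2022], Zeng et al. [2022] and Yao et al. [2025] give identifiability conditions for mixed pairs in which $X$ is scalar and $g$ is the identity. Maeda et al. [2025] also treat scalar $X$, and exclude translated classes under $X\to Y$ by a genericity assumption. The post-nonlinear model [Zhang and Hyvärinen, 2009] allows an unknown invertible link between scalar continuous variables. For multivariate mixing, Hyvärinen et al. [2019] and Lu et al. [2021] pursue the stronger goal of recovering the latent variables. They assume conditional independence or an exponential family, and need a number of labels or environments that grows with the latent dimension. We know of no earlier characterization of (1) with unrestricted dimension, noise and mixing.

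Several of our tools have precedents. Summarizing finitely many distributions by the law of their likelihood ratios is due to Blackwell [1951], and translation families were studied in this framework by Torgersen [1972]. Awan and Vadhan [2023] realize every nontrivial symmetric ROC curve by a scalar noise and its shift, which is close to our result for two classes. The ordinary composition inequality for ROC curves appears in Dong et al. [2022]. Our hierarchy is similar in spirit to the inflation technique [Navascués and Wolfe, 2020], although its completeness comes from a Hunt–Stein type averaging. Ferguson [1962] showed that a full scalar location family is a one-parameter exponential family only in the Gaussian and log-gamma cases. Theorem 3 is a counterpart for finitely many shifts and arbitrary mixing. Its proof uses a bound in the style of Li and Yau [1986] and a Liouville argument in the style of Choquet and Deny [1960]. An undecidability theorem for a different question, conditional independence implication, was proved by Li [2023].

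**Contributions.** Throughout, $X$ has a density and $Y$ has $K$ levels. We:

- Determine the distance to model (1). The $n$-th linear program of a hierarchy gives it within $(K-1)/(n+K-1)$, regardless of dimension (Theorem 1).
- Prove that model (1) is dense in total variation for $K=2$ and nowhere dense for $K\ge3$ (Theorem 2).
- Characterize the linear softmax mechanisms at distance zero, under a moment condition on the index and a geometric condition on the weights (Theorem 3).
- Prove that no algorithm recognizes the three-class step mechanisms that have positive distance for all balanced inputs (Theorem 4).
- Give a finite-sample test of (1), assuming a classifier with a known $L^1$ error bound and a known lower bound on the class probabilities (Theorem 5).

## 2 BACKGROUND

We first fix notation and the meaning of identifiability. All maps are Borel measurable. We write $|\cdot|$ for the $\ell^1$ norm of a vector and $\|\cdot\|$ for half the total variation norm of a signed measure.

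**Preliminaries.** Let $P$ be the law of $(X,Y)\in\mathbb R^d\times\{1,\dots,K\}$, where $X$ has a Lebesgue density and $\pi_k:=P(Y=k)>0$. Let $P_k$ be the law of $X$ given $Y=k$. We call $\eta_k(x):=P(Y=k\mid X=x)$ the *mechanism*. Define
$$P_+:=\sum_kP_k,\qquad s_k(x):=\frac{dP_k}{dP_+}(x)=\frac{\eta_k(x)/\pi_k}{\sum_l\eta_l(x)/\pi_l}.$$
Let $\rho$ and $\rho_k$ be the images of $P_+$ and $P_k$ under $s=(s_1,\dots,s_K)$. Thus $\rho$ is a measure of mass $K$ on the probability simplex, and $d\rho_k=s_k\,d\rho$. It is determined by the law of $\eta(X)$. Its support $S$ is compact, and we choose a version of $s$ with values in $S$.

**Identifiable Causal Direction.** In the forward model $X\to Y$,
$$Y:=\arg\max_k\,\bigl(f_k(X)+N_k\bigr),$$
with independent noise variables. Gumbel noise and $f_k=\log\eta_k$ produce any positive mechanism. Consequently, as in Remark 1 of Yao et al. [2025], a backward model is preferred when one exists, and $X\to Y$ is identified by excluding all backward models. We assume that there is no hidden confounder.

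## 3 ADDITIVE NOISE MODELS WITH UNKNOWN MIXING

**Definition 1** (Backward model and margin). *A backward model is a law generated by (1), where $p\ge1$, $c_1,\dots,c_K\in\mathbb R^p$, $N$ is any random vector in $\mathbb R^p$, and $g:\mathbb R^p\to\mathbb R^d$ is injective. The margin of $P$ is*
$$\delta(P):=\inf_{P'\text{ backward}}\ \max_k\|P_k-P'_k\|.$$

If $\delta(P)>0$, the direction $X\to Y$ is identifiable and remains so under small perturbations of $P$. If $\delta(P)=0$, then at every sample size, any test of the backward model rejects under $P$ with probability at most its level. Indeed, product laws converge in total variation when their factors do. All proofs are in Appendix B.

### 3.1 The Value of the Margin

Put $m:=K-1$. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb Z^m$, and set $e_K:=0$. Let
$$\Delta_n:=\{\nu\in\mathbb Z_{\ge0}^m:|\nu|\le n\},\qquad \Omega_n:=S^{\Delta_{n-1}}.$$
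A point $\omega\in\Omega_n$ is an array of probability vectors $\omega_\mu=(\omega_{\mu,1},\dots,\omega_{\mu,K})$.

**Definition 2** (Lattice program). *For $n\ge1$, let*
$$\delta_n(\rho):=\inf\ \max_{\mu\in\Delta_{n-1},\,k\le K}\ \bigl\|Q_{\mu+e_k}-\omega_{\mu,k}R_\mu\bigr\|. \tag{2}$$
*The infimum runs over probability measures $Q_\nu$ on $\Omega_n$, for $\nu\in\Delta_n$, and measures $R_\mu$ on $\Omega_n$ whose $\mu$-th marginal is $\rho$. Here $\omega_{\mu,k}R_\mu$ is the measure with density $\omega_{\mu,k}$ with respect to $R_\mu$.*

One should think of $Q_\nu$ as the class with shift $\sum_k\nu_kc_k$, where $c_K=0$. The program asks that every cell $(Q_{\mu+e_1},\dots,Q_{\mu+e_K})$ reproduce the observed likelihood ratios. It is a linear program over measures, and a finite one when $S$ is finite.

**Theorem 1.** *For every $P$ as in Section 2 and every $n\ge1$,*
$$\delta_n(\rho)\le\delta(P)\le\delta_n(\rho)+\frac{K-1}{n+K-1}. \tag{3}$$
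*In particular, $\delta(P)=\lim_n\delta_n(\rho)$ depends only on the law of $\eta(X)$. If $d\ge2$, the margin is unchanged when we require that $p=d$, that $g$ is a smooth diffeomorphism, and that $N$ has a smooth positive density.*

The search over dimensions, noise laws and mixing maps thus reduces to a convex problem about the output of the Bayes classifier. This lets us find the number of classes needed for identifiability.

Call positive probability vectors $\eta^1,\dots,\eta^J\in\mathbb R^K$, with $K\ge3$, *generic* if
$$\eta^i_2\,\eta^j_3\,\eta^l_1\ne\eta^i_3\,\eta^j_1\,\eta^l_2\quad\text{unless }i=j=l. \tag{4}$$
Lebesgue almost every list is generic.

**Theorem 2.** *Let $d\ge1$ be arbitrary.*

1. *If $K=2$, then $\delta(P)=0$ for every $P$.*
2. *If $K\ge3$ and $\eta$ takes its values in a finite generic list, then $\delta(P)>0$ for every input density under which $\eta(X)$ is not constant.*
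3. *If $K\ge3$, then for every input density the mechanisms with $\delta(P)>0$ form an open and dense set in the metric $\mathbb E|\eta(X)-\eta'(X)|$. Among the laws of Section 2, those with zero margin form a closed nowhere dense set in total variation.*

One consequence of commutativity can be read off from ROC curves. Let
$$\mathrm{ROC}_{kl}(\alpha):=\sup\Bigl\{\int\phi\,dP_l:\ 0\le\phi\le1,\ \int\phi\,dP_k\le\alpha\Bigr\}.$$
Any three laws satisfy $\mathrm{ROC}_{13}\le \mathrm{ROC}_{23}\circ\mathrm{ROC}_{12}$. Under additive noise the inequality also holds with the factors exchanged.

**Proposition 1.** *Let $K\ge3$. Every backward model satisfies $\mathrm{ROC}_{13}\le\mathrm{ROC}_{12}\circ\mathrm{ROC}_{23}$. More generally, for all $t>\delta(P)$ and $\alpha\ge0$,*
$$\mathrm{ROC}_{13}(\alpha)\le\mathrm{ROC}_{12}\bigl(\mathrm{ROC}_{23}(\alpha+2t)+2t\bigr)+2t. \tag{5}$$

**Remark 1.** *The results also apply given covariates $Z$. If $X:=g(c(Y,Z)+N)$ with $N\perp\!\!\!\perp(Y,Z)$, then almost every conditional law given $Z=z$ is a backward model. A positive conditional margin, on a set of $z$ of positive probability, therefore shows that $X$ is not a sink with an assignment of this form.*

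### 3.2 Softmax Mechanisms

We now consider Gumbel noise and utilities that are linear in an index $U=f(X)\in\mathbb R^r$, where $f$ is arbitrary:
$$\eta_k(X)=\frac{\exp(a_k+\langle b_k,U\rangle)}{\sum_l\exp(a_l+\langle b_l,U\rangle)}. \tag{6}$$

**Assumption 1.** *(i) $\mathbb E e^{t|U|}<\infty$ for all $t$. (ii) One of the $b_k$ lies in the interior of the convex hull of the others. (iii) No nonzero polynomial of degree at most two vanishes at all the $b_k$.*

For $r=1$, conditions (ii) and (iii) each say that there are at least three distinct slopes.

Linear discriminant analysis gives the familiar case in which (6) has a backward model. The next theorem shows that neither nonlinear mixing nor additional latent dimensions create any case beyond a linear model for the index.

**Theorem 3.** *Under (6) and Assumption 1, $\delta(P)=0$ if and only if there is a symmetric matrix $\Sigma$ such that*
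$$U=\Sigma b_Y+N,\qquad N\perp\!\!\!\perp Y. \tag{7}$$
*If moreover the differences $b_k-b_l$ generate a dense subgroup of $\mathbb R^r$, then $N$ in (7) is Gaussian, possibly degenerate.*

**Corollary 1.** *Assume (6) and Assumption 1(ii)–(iii). If $U$ is bounded and not constant, or if $U$ is a nondegenerate Gaussian vector, then $\delta(P)>0$.*

### 3.3 Limits of Explicit Criteria

Yao et al. [2025] seek conditions on the mechanism that give identifiability whatever the law of the cause. Theorem 2(2) is a sufficient condition of this kind. Already for balanced classes, no effective condition is both necessary and sufficient.

**Theorem 4.** *Let $K=3$. Consider step mechanisms on $\mathbb R^2$, given by a finite list of positive rational probability vectors taken on consecutive vertical strips. No algorithm decides from the list whether some input density gives $\pi_1=\pi_2=\pi_3$ and $\delta(P)=0$.*

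## 4 LEARNING ALGORITHM

By Theorem 1, we can test (1) without estimating $g$, $N$ or $p$. A probabilistic classifier suffices.

**Algorithm 1** Margin test

1. **Input:** a classifier $\hat\eta$ returning positive probability vectors; i.i.d. features $X_1,\dots,X_M$ independent of $\hat\eta$; a level $n$; a threshold $\tau$.
2. Compute $\hat\pi=M^{-1}\sum_i\hat\eta(X_i)$ and $v_i=(\hat\eta_k(X_i)/\hat\pi_k)_k$.
3. Let $\hat\rho$ put mass $|v_i|/M$ at $v_i/|v_i|$ for each $i$.
4. Solve the finite linear program (2) for $\hat\delta_n:=\delta_n(\hat\rho)$.
5. **Output:** $X\to Y$ if $\hat\delta_n>\tau$. Otherwise retain the backward model.

**Theoretical Guarantees.** The dimension enters only through the error of the classifier.

**Theorem 5.** *Treat $\hat\eta$ as fixed. Suppose $\mathbb E|\hat\eta(X)-\eta(X)|\le\varepsilon$ and $\min_k\pi_k\ge\pi_*>0$. For $\alpha\in(0,1)$ put*
$$\tau=\frac1{\pi_*}\Bigl(\varepsilon+4KM^{-1/(K+1)}+\sqrt{2\log(1/\alpha)/M}\Bigr).$$
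*With probability at least $1-\alpha$,*
$$\hat\delta_n-\tau\le\delta(P)\le\hat\delta_n+\tau+\frac{K-1}{n+K-1}.$$
*On this event, Algorithm 1 retains a true backward model, and it outputs $X\to Y$ whenever $\delta(P)>2\tau+(K-1)/(n+K-1)$.*

## 5 EXAMPLES

**A Dimension-free Margin.** Let $X$ be uniform on $[-1,1]^d$. Let $\eta(x)=(1,5,9)/15$ if $x_1>0$, and $\eta(x)=(9,5,1)/15$ otherwise. The event $\{x_1>0\}$ has probabilities $0.1$, $0.5$ and $0.9$ in the three classes. Hence
$$\mathrm{ROC}_{13}(0.1)\ge0.9,\qquad \mathrm{ROC}_{23}(\alpha)\le1.8\alpha,\qquad \mathrm{ROC}_{12}(\alpha)\le(4+5\alpha)/9.$$
Inequality (5) gives $0.9\le4/9+0.1+46t/9$. Thus $\delta(P)\ge8/115$ for every $d$.

**Multinomial Logistic Regression.** Let $X$ be standard Gaussian, let $U=\langle\beta,X\rangle$ with $\beta\ne0$, and take three distinct slopes in (6). By Corollary 1, no invertible representation makes $X$ an additive noise effect of $Y$.

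**Sharpness of Theorem 3.** Let $X=U$ be exponential with rate $\lambda_k$ in class $k$, for three distinct rates. Then (6) holds and (7) fails. Nevertheless $\log U+\log\lambda_Y$ is independent of $Y$, so a backward model exists. The moment condition therefore cannot be dropped.

Next take $b=(0,1,2)$ and $U=b_Y+N$, where $N$ has density proportional to $e^{-u^2/2}(2+\cos2\pi u)$. Both (6) and (7) hold. The Gaussian conclusion therefore needs a condition on the group generated by the weights.

## 6 CONCLUSION

Additive noise has observable consequences that survive any invertible change of coordinates. With three classes they generically identify the causal direction in every dimension, whereas with two they cannot be tested. The lattice programs describe these consequences completely, up to closure in total variation. For softmax mechanisms satisfying Assumption 1, the only exceptions are linear additive noise models for the index.

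**Limitations:** The results concern one label and one block of features, and do not recover a full DAG. A positive margin excludes (1) but not hidden confounding. A zero margin gives approximating backward models and need not give an exact one. The density statement in Theorem 2(3) is for the $L^1$ topology, and the margin can be arbitrarily small. Finally, the program in Algorithm 1 has about $M^{\#\Delta_{n-1}}$ variables per measure, so only low levels are practical. We have not evaluated it empirically.

# Supplementary Materials

## A PRELIMINARIES

### A.1 Classical Results

We use the following facts.

- **Lusin–Souslin** [Kechris, 1995, Section 15.A]. An injective Borel map between Euclidean spaces has a Borel image and a Borel inverse on that image.
- **De Finetti.** An infinite exchangeable sequence on a finite alphabet is a mixture of i.i.d. sequences.
- **Berger [1966].** Given a finite set of tiles, with rules saying which tile may stand to the right of which and which may stand above which, it is undecidable whether $\mathbb Z^2$ can be tiled.
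- **McDiarmid.** If a function of $M$ independent variables changes by at most $c$ when one variable changes, it exceeds its mean by $t$ with probability at most $\exp(-2t^2/(Mc^2))$.

### A.2 Continuity and Transport

The triangle inequality gives, for any two laws,
$$|\delta(P)-\delta(P')|\le\max_k\|P_k-P'_k\|\le\max_k\frac{2\|\pi_kP_k-\pi_k'P_k'\|}{\pi_k}.$$
Thus $\delta$ is continuous in total variation. If the two laws have the same input density, then
$$|\delta(P)-\delta(P')|\le\frac{\mathbb E|\eta(X)-\eta'(X)|}{\min_k\pi_k}. \tag{8}$$

**Lemma 1.** *Let $G_1,\dots,G_I$ be mutually singular probability laws with densities on $\mathbb R^d$. Let $z_1,\dots,z_I\in\mathbb Z^d$ be distinct, and let $t>0$. There are a random vector $V$ with a density and an injection $g:\mathbb R^d\to\mathbb R^d$ such that*
$$\|\mathrm{law}(g(z_i+V))-G_i\|\le t\quad\text{for all }i.$$
*If $d\ge2$, then $g$ can be taken to be a smooth diffeomorphism.*

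*Proof.* Average the densities over a fine dyadic grid. These averages converge in $L^1$, so the integrals of their pairwise minima tend to zero. Assign each cube to an index with the largest average, and remove the other densities from that cube. Keep finitely many cubes, renormalize, and round their weights to multiples of $1/L$. Cut a cube of weight $l/L$ into $l$ congruent slabs, and shrink each slab slightly.

In this way each $G_i$ is approximated within $t$ by an equal mixture of uniform laws on closed boxes $B_{i1},\dots,B_{iL}$, where all $IL$ boxes are disjoint. Choose disjoint closed boxes $C_1,\dots,C_L\subset(0,1)^d$, and let $V$ follow the equal mixture of their uniform laws. It suffices that $g$ map $z_i+C_l$ onto $B_{il}$ by the coordinatewise increasing affine map.

For $d=1$, send the rest of the line injectively into an unused interval. For $d\ge2$, shrink the source boxes to small cubes, move their centres to the target centres without collisions, and expand them to the target boxes. Such a motion exists because the space of configurations of distinct points in $\mathbb R^d$ is connected. Cutoff functions extend its velocity to a smooth, compactly supported, time-dependent vector field. The flow of this field gives $g$. □

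## B PROOFS

### B.1 Theorem 1

*Proof.* **Lower bound.** This part does not use the density of $X$. Let $P'$ be a backward model, and absorb $c_K$ into $N$ so that $c_K=0$. Write $\nu\cdot c=\sum_{k\le m}\nu_kc_k$. Define $\Phi:\mathbb R^p\to\Omega_n$ by
$$\Phi(z)_\mu=s(g(z-\mu\cdot c)),$$
and let $Q_\nu$ be the law of $\Phi(N+\nu\cdot c)$.

For $x$ in the image of $g$, put $\Psi_\mu(x)=\Phi(g^{-1}(x)+\mu\cdot c)$. For other $x$, let $\Psi_\mu(x)$ be the constant array with entries $s(x)$. In both cases $\Psi_\mu(x)_\mu=s(x)$.

Let $R_\mu$ be the image of $P_+$ under $\Psi_\mu$. Its $\mu$-th marginal is $\rho$. The images of $P_k$ and $P'_k$ under $\Psi_\mu$ are $\omega_{\mu,k}R_\mu$ and $Q_{\mu+e_k}$, respectively. Taking images does not increase total variation, so $\delta_n(\rho)\le\max_k\|P_k-P_k'\|$.

**Upper bound.** Take a feasible point of (2) with value $v$, and fix $t>0$. Partition $S$ into nonempty Borel sets $S_1,\dots,S_J$ of diameter at most $t$. Choose $\sigma_j\in S_j$ and put $A_j=s^{-1}(S_j)$. The measure
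$$\tilde P_k=\sum_j\sigma_{j,k}\,P_+|_{A_j}$$
satisfies $\|\tilde P_k-P_k\|\le Kt/2$.

Push $Q_\nu$ and $R_\mu$ forward to the finite set $F=\{1,\dots,J\}^{\Delta_{n-1}}$, keeping their names. Since $R_\mu$ has mass $K$,
$$\frac12\sum_{w\in F}\bigl|Q_{\mu+e_k}(w)-\sigma_{w_\mu,k}R_\mu(w)\bigr|\le v+Kt/2. \tag{9}$$

Put $D=\#\Delta_{n-1}$. The marginal constraints give
$$\sum_{(\mu,w):\,w_\mu=j}R_\mu(w)=D\,P_+(A_j).$$
As $P_+$ has no atoms, we can partition $A_j$ into sets $B_{\mu,w}$, indexed by the pairs with $w_\mu=j$, such that $P_+(B_{\mu,w})=R_\mu(w)/D$. When this mass is positive, let $G_{\mu,w}$ be the normalized restriction of $P_+$ to $B_{\mu,w}$. These laws are mutually singular, and
$$\tilde P_k=\frac1D\sum_{\mu,w}\sigma_{w_\mu,k}R_\mu(w)\,G_{\mu,w}. \tag{10}$$

Number the elements of $F$ by integers. Choose a homomorphism $\varphi:\mathbb Z^{m+1}\to\mathbb Z^d$ that is injective on the finite set $(-\Delta_{n-1})\times F$. For all $\mu\in\mathbb Z^m$ put $z_{\mu,w}=\varphi(-\mu,w)$. Lemma 1 gives $V$ and $g$ such that the law $G'_{\mu,w}$ of $g(z_{\mu,w}+V)$ is within $t$ of $G_{\mu,w}$ whenever the latter is defined.

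We now build the backward model. Draw $\nu$ uniformly from $\Delta_n$, draw $w$ from $Q_\nu$, and draw $V$ independently. Set
$$N=z_{\nu,w}+V,\qquad c_k=\varphi(e_k,0).$$
Then $c_k+N=z_{\nu-e_k,w}+V$. For every $k$, including $k=K$, the event $\nu-e_k\in\Delta_{n-1}$ has probability $\#\Delta_{n-1}/\#\Delta_n=n/(n+m)$. Given this event, $g(c_k+N)$ has law
$$P''_k=\frac1D\sum_{\mu\in\Delta_{n-1},\,w\in F}Q_{\mu+e_k}(w)\,G'_{\mu,w}.$$
By (9) and (10), $\|P''_k-\tilde P_k\|\le v+Kt/2+Kt$. The law $P'_k$ of $g(c_k+N)$ therefore satisfies
$$\|P'_k-P_k\|\le\frac m{n+m}+v+2Kt.$$
Letting $t\downarrow0$ and $v\downarrow\delta_n(\rho)$ proves (3).

Our $N$ has a density, which can be approximated in $L^1$ by smooth positive densities. For $d\ge2$ our $g$ is a diffeomorphism. The restricted margin thus also satisfies (3) for every $n$, and so it equals $\delta(P)$. □

### B.2 Extension to the Whole Lattice

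**Lemma 2.** *We have $\delta(P)=0$ if and only if there are probability measures $Q_\nu$ and measures $R_\mu$ on $S^{\mathbb Z^m}$, indexed by $\mathbb Z^m$, such that $R_\mu$ has $\mu$-th marginal $\rho$ and*
$$Q_{\mu+e_k}=\omega_{\mu,k}R_\mu\quad\text{for all }\mu,k. \tag{11}$$
*In that case $\omega_\mu$ has law $\rho_k$ under $Q_{\mu+e_k}$. If in addition $\eta$ is positive, all these measures are equivalent, and $h(\nu):=\log(dQ_\nu/dQ_0)$ has the following properties almost surely.*

*(a) $h(\mu+e_k)-h(\mu+e_l)=\log(\omega_{\mu,k}/\omega_{\mu,l})$ for all $\mu,k,l$.*

*(b) For any fixed $\phi\ge0$ with $\int e^\phi d\rho_K<\infty$, there is a finite random $C$ such that*
$$h(\nu)+\phi(\omega_\nu)\le C+K\log(1+|\nu|)\quad\text{for all }\nu.$$

*(c) If $K\ge3$, then for all $\lambda\in\mathbb Z^m$,*
$$\omega_{\lambda+e_1,2}\;\omega_{\lambda+e_2,3}\;\omega_{\lambda+e_3,1}=\omega_{\lambda+e_1,3}\;\omega_{\lambda+e_2,1}\;\omega_{\lambda+e_3,2}.$$

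*Proof.* Projecting (11) onto $\Omega_n$ gives $\delta_n=0$ for all $n$. Hence $\delta(P)=0$ by Theorem 1.

Conversely, let $\delta(P)=0$, and choose feasible points at level $n$ with value at most $1/n$. Shift their indices by $-\lfloor n/(2m)\rfloor(1,\dots,1)$, so that every lattice point is eventually covered. Fill the missing coordinates with a fixed element of $S$. The space $S^{\mathbb Z^m}$ is compact and metrizable, so all the measures converge weakly along a diagonal subsequence. Taking marginals and multiplying by the continuous function $\omega_{\mu,k}$ both commute with weak limits. This gives (11), and (11) gives the stated law of $\omega_\mu$.

If $\eta$ is positive, then $\omega_{\mu,k}>0$ holds $R_\mu$-almost everywhere. Thus $Q_{\mu+e_k}$ and $R_\mu$ are equivalent for all $k$. Since the lattice is connected, all the measures are equivalent, and (11) implies (a).

For (b), recall that $e_K=0$, so
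$$\int e^{h(\nu)+\phi(\omega_\nu)}dQ_0=\int e^\phi\, d\rho_K.$$
Because $K>m$, the sum $\sum_\nu(1+|\nu|)^{-K}e^{h(\nu)+\phi(\omega_\nu)}$ has finite expectation. It is therefore finite almost surely.

For (c), add the increments (a) around the cycle through $\lambda+e_1+e_3$, $\lambda+e_1+e_2$ and $\lambda+e_2+e_3$. □

### B.3 Theorem 2

*Proof.* 1. Here $\Delta_n=\{0,\dots,n\}$, $e_1=1$ and $e_2=0$. Put
$$Q_\nu=\rho_1^{\otimes\nu}\otimes\rho_2^{\otimes(n-\nu)},\qquad R_\mu=\rho_1^{\otimes\mu}\otimes\rho\otimes\rho_2^{\otimes(n-\mu-1)}.$$
Then $\omega_{\mu,1}R_\mu=Q_{\mu+1}$ and $\omega_{\mu,2}R_\mu=Q_\mu$. So $\delta_n=0$ for all $n$, and Theorem 1 applies.

2. Suppose $\delta(P)=0$ and apply Lemma 2. Each point of $S$ comes from a vector $\eta^j$ by dividing by $\pi$ coordinatewise and normalizing. These factors cancel in (c). Condition (4) therefore forces $\omega_{e_1}=\omega_{e_2}=\omega_{e_3}$ almost surely.

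Under $Q_{e_1+e_2}$, the vectors $\omega_{e_1}$ and $\omega_{e_2}$ have laws $\rho_2$ and $\rho_1$. Hence $\rho_1=\rho_2$, which means that $\eta_1(X)/\eta_2(X)$ is constant. But (4) with $i=j\ne l$ says that distinct vectors in the list have distinct ratios. So $\eta(X)$ is constant, a contradiction.

3. Openness follows from (8). Any mechanism can be approximated in $L^1$ by a step function with at least two cells of positive probability. An arbitrarily small change makes its values positive and generic, and part 2 then gives a positive margin. This proves density. The statement about joint laws follows from the same approximation and the continuity of $\delta$. □

### B.4 Proposition 1

*Proof.* Let $P'$ be a backward model with $\max_k\|P_k-P'_k\|\le t$. Add a class $*$ with shift $c_1+c_3-c_2$. ROC curves are invariant under injections, and in particular under translations. Hence
$$\mathrm{ROC}'_{1*}=\mathrm{ROC}'_{23},\qquad \mathrm{ROC}'_{*3}=\mathrm{ROC}'_{12}.$$
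For the observed classes we also have $\mathrm{ROC}'_{kl}(\alpha)\le\mathrm{ROC}_{kl}(\alpha+t)+t$.

Let $0\le\phi\le1$ satisfy $\int\phi\,dP_1\le\alpha$. Then $\int\phi\,dP'_1\le\alpha+t$, so
$$\int\phi\,dP'_*\le\mathrm{ROC}_{23}(\alpha+2t)+t,\qquad
\int\phi\,dP'_3\le\mathrm{ROC}_{12}\bigl(\mathrm{ROC}_{23}(\alpha+2t)+2t\bigr)+t.$$
Passing from $P_3'$ to $P_3$ costs at most another $t$, which proves (5). For a backward model, take $P'=P$ and $t=0$. □

### B.5 Theorem 3

*Proof.* If (7) holds, then $(U,Y)$ is a backward model. By (6) it has the same $\rho$ as $(X,Y)$. The lower bound in Theorem 1, which needs no density, gives $\delta_n(\rho)=0$ for all $n$. The upper bound then gives $\delta(P)=0$.

Now suppose $\delta(P)=0$. Relabel the classes so that $b_K$ is the interior weight, and subtract it from all weights. Then $b_K=0$, and there are $\alpha_1,\dots,\alpha_m>0$ with
$$\sum_k\alpha_k=1,\qquad\sum_k\alpha_kb_k=0.$$
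The $m\times r$ matrix $B$ with rows $b_1,\dots,b_m$ has rank $r$. By (6),
$$\log(s_k/s_K)=\langle b_k,U\rangle-\psi_k$$
for constants $\psi_k$ with $\psi_K=0$. Hence $U=\xi(s(X))$ almost surely, for a Borel map $\xi$.

Take the measures of Lemma 2, and put $x_\nu=\xi(\omega_\nu)$ and $w=-h$. Property (a) becomes
$$w(\nu+e_k)-w(\nu)=\psi_k-\langle b_k,x_\nu\rangle. \tag{12}$$
By Assumption 1(i) and property (b), almost surely, for each integer $t\ge0$,
$$t|x_\nu|\le w(\nu)+C_t+K\log(1+|\nu|)\quad\text{for all }\nu. \tag{13}$$
Fix $\omega$ for which (12) and (13) hold. Let $T_k$ be the shift by $e_k$, acting on functions on $\mathbb Z^m$, and let $A=\sum_{k\le m}\alpha_kT_k$. Averaging (12) gives
$$Aw=w+\kappa,\qquad\kappa:=\sum_k\alpha_k\psi_k. \tag{14}$$
We show that $w$ is a quadratic polynomial.

*Step 1: subexponential growth.* Fix $\nu$ and $k\le m$, and write $w_j=w(\nu+je_k)$. For each integer $t\ge1$, (12) and (13) give
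$$w_{j+1}\le(1+|b_k|/t)\,w_j+O(\log(2+j)).$$
Inequality (13) with $t=0$ gives $w_j\ge-O(\log(2+j))$. Since $t$ is arbitrary, $\limsup_j|w_j|^{1/j}\le1$.

*Step 2: second differences are bounded below.* Let $\gamma\in\mathbb R^m$ have sum zero. Put $D_\gamma=\sum_k\gamma_kT_k$ and $c_\gamma=\max_k(\gamma_k/\alpha_k)^2$. Let $k_1,k_2,\dots$ be i.i.d. with law $\alpha$. Write $\zeta_i=\gamma_{k_i}/\alpha_{k_i}$ and $Z_j=e_{k_1}+\dots+e_{k_j}$. With expectations taken over these indices only,
$$(A+zD_\gamma)^jw(\nu)=\mathbb E\Bigl[\prod_{i\le j}(1+z\zeta_i)\;w(\nu+Z_j)\Bigr].$$
Compare the coefficients of $z^2$. The shifts commute, $A^{j-2}w=w+(j-2)\kappa$, and $D_\gamma$ annihilates constants. Therefore
$$\binom j2D_\gamma^2w(\nu)=\mathbb E\bigl[E_j\,w(\nu+Z_j)\bigr],\qquad E_j:=\sum_{i<l\le j}\zeta_i\zeta_l.$$
The $\zeta_i$ are independent and centred, so $\mathbb EE_j=0$. Also
$$2E_j=\Bigl(\sum_i\zeta_i\Bigr)^2-\sum_i\zeta_i^2\ge-jc_\gamma.$$

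Put $L_j=C_0+K\log(1+|\nu|+j)$. By (13), $w(\nu+Z_j)+L_j\ge0$. Using (14), we obtain
$$\binom j2D_\gamma^2w(\nu)=\mathbb E\bigl[E_j\,(w(\nu+Z_j)+L_j)\bigr]\ge-\frac{jc_\gamma}2\bigl(w(\nu)+j\kappa+L_j\bigr).$$
Dividing by $\binom j2$ and letting $j\to\infty$ gives $D_\gamma^2w\ge-c_\gamma\kappa$ everywhere.

*Step 3: second differences are constant.* The function $v=D_\gamma^2w+c_\gamma\kappa$ is nonnegative and satisfies $Av=v$. Fix $\nu$. If $v(\nu)=0$, then $v$ vanishes on $\nu+\mathbb Z_{\ge0}^m$. Otherwise the numbers
$$\alpha_{k_1}\cdots\alpha_{k_j}\;v(\nu+e_{k_1}+\dots+e_{k_j})/v(\nu)$$
are the finite-dimensional probabilities of an exchangeable sequence. By de Finetti's theorem, there is a probability measure $\Theta$ on the simplex such that
$$v(\nu+i)=v(\nu)\int\prod_{k\le m}(\theta_k/\alpha_k)^{i_k}\,d\Theta(\theta),\qquad i\in\mathbb Z^m_{\ge0}.$$

By Step 1, $v(\nu+je_k)$ grows subexponentially in $j$. Thus $\theta_k\le\alpha_k$ holds $\Theta$-almost surely for every $k$. Both vectors sum to one, so $\theta=\alpha$. In both cases $v$ is constant on $\nu+\mathbb Z^m_{\ge0}$. As $\nu$ was arbitrary, $v$ is constant on $\mathbb Z^m$.

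By polarization, $D_\gamma D_{\gamma'}w$ is constant for all $\gamma,\gamma'$ of sum zero. The operators $T_k-A$ are of this form. By (14),
$$H_{kl}:=(T_k-1)(T_l-1)w=(T_k-A)(T_l-A)w.$$
So $H$ is a symmetric matrix that does not depend on $\nu$.

*Step 4: the quadratic part is not random.* By (12), the $l$-th column of $H$ is $-B(x_{\nu+e_l}-x_\nu)$. Since $H$ is symmetric and its range lies in that of $B$, we have $H=B\Sigma B^\top$ for a symmetric $\Sigma$. As $B$ is injective,
$$x_{\nu+e_l}=x_\nu-\Sigma b_l. \tag{15}$$
Solving (12) with $w(0)=0$, and writing $y=B^\top\nu$, gives
$$w(\nu)=\tfrac12y^\top\Sigma y-\langle x_0,y\rangle+\sum_k\nu_k\bigl(\psi_k-\tfrac12b_k^\top\Sigma b_k\bigr).$$

Take $\lambda\in\ker B^\top$ and let $\nu$ be the coordinatewise integer part of $j\lambda$, for $j\in\mathbb Z$. Then $y$ stays bounded. The logarithmic lower bound on $w$, for both signs of $j$, forces
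$$\sum_k\lambda_k\bigl(\psi_k-\tfrac12b_k^\top\Sigma b_k\bigr)=0.$$
Consequently there is $u\in\mathbb R^r$ with $\psi_k=\frac12b_k^\top\Sigma b_k+\langle u,b_k\rangle$ for all $k\le K$. By Assumption 1(iii), at most one polynomial of degree at most two takes the values $\psi_k$ at the points $b_k$. Hence $\Sigma$ is the same for almost every $\omega$.

*Step 5: conclusion.* Under $Q_{e_l}$, the vector $x_0$ has the law of $U$ given $Y=l$, and $x_{e_l}$ has the law of $U$ given $Y=K$. By (15), $x_0=x_{e_l}+\Sigma b_l$. This proves (7).

For the last claim, let $\psi(t)=\log\mathbb E[e^{\langle t,U\rangle}\mid Y=K]$. Computing the Laplace transform of class $k$ from (6) and from (7) gives
$$\psi(t+b_k)-\psi_k=\psi(t)+\langle t,\Sigma b_k\rangle.$$
The Hessian of $\psi$ is thus invariant under the group generated by the $b_k$. If this group is dense, the Hessian is constant by continuity, and $N$ is Gaussian. □

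### B.6 Corollary 1

*Proof.* Assumption 1(i) holds in both cases. Suppose $\delta(P)=0$, and normalize $b_K=0$ as above. If all $\Sigma b_k$ vanish, then $U\perp\!\!\!\perp Y$. Every $\langle b_k,U\rangle$ is then constant, and so is $U$, which is excluded. Hence $v:=\Sigma b_k\ne0$ for some $k$.

By (6), all classes give $U$ the same support. By (7), this support is invariant under translation by $v$. So $U$ is not bounded.

Suppose $U$ is a nondegenerate Gaussian vector, and let $Z(u)=\sum_l\exp(a_l+\langle b_l,u\rangle)$. The log density of each class is a common quadratic, plus an affine function, minus $\log Z$. By (7), the function $F(t)=\frac{d^2}{dt^2}\log Z(tv)$ has period one. But $F(t)$ is the variance of $\langle b_l,v\rangle$ under the softmax weights at $tv$. It is positive and tends to zero as $t\to\infty$, a contradiction. □

### B.7 Theorem 4

*Proof.* We reduce from Berger's problem. Here $e_1=(1,0)$, $e_2=(0,1)$ and $e_3=0$.

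Given a tile set, call a pair $(t,z)$ a *colour*, where $t$ is a tile and $z\in(\mathbb Z/2)^2$ is a *parity*. Order the four parities. Assign distinct primes to the colours so that colours of an earlier parity have smaller primes. An *allowed triple of type $z$* is
$$\bigl((t_1,z+e_1),\ (t_2,z+e_2),\ (t_3,z)\bigr),$$
where $t_1$ may stand to the right of $t_3$ and $t_2$ may stand above $t_3$.

If no allowed triple exists, there is no tiling. Otherwise, normalize the three primes of each allowed triple to a probability vector, and let these vectors form the list. The three colours of a triple are distinct, and each vector determines its triple. We show that a tiling exists if and only if some balanced input has zero margin.

**A tiling gives zero margin.** Consider the colourings of $\mathbb Z^2$ in which the colours at $(\mu+e_1,\mu+e_2,\mu)$ always form an allowed triple. If a tiling exists, these form a nonempty compact shift-invariant set. Averaging over large squares and taking a weak limit gives a shift-invariant probability measure on this set.

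Let $p_\nu$ be the prime at site $\nu$, and let $\omega_\mu$ be the normalization of $(p_{\mu+e_1},p_{\mu+e_2},p_\mu)$. Let $Q_\nu$ be the law of $\omega$ after reweighting by $p_\nu/\mathbb Ep_0$, and put $R_\mu=\sum_kQ_{\mu+e_k}$. Then (11) holds. By invariance, the $\mu$-th marginal of $R_\mu$ is a measure $\rho$ that does not depend on $\mu$, and $\int s_k\,d\rho=1$ for each $k$.

Choose an input density giving probability $\rho(\{s\})/3$ to the strip with value $s$. The classes are then balanced, and the associated measure is $\rho$. Lemma 2 gives $\delta(P)=0$.

**Zero margin gives a tiling.** For balanced classes $s=\eta$. Lemma 2 therefore provides an allowed triple at every site, together with a function $h$, satisfying (a), (b) with $\phi=0$, and (c).

Fix $\lambda$, and let $\tau^l$ be the triple at $\lambda+e_l$. By (c) and unique factorization, the multisets $\{\tau^1_2,\tau^2_3,\tau^3_1\}$ and $\{\tau^1_3,\tau^2_1,\tau^3_2\}$ are equal. Two entries of the same triple cannot be matched. This leaves two possibilities:

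1. $\tau^1_2=\tau^2_1$, $\ \tau^2_3=\tau^3_2$, $\ \tau^3_1=\tau^1_3$;
2. $\tau^1_2=\tau^3_2$, $\ \tau^2_3=\tau^1_3$, $\ \tau^3_1=\tau^2_1$.

Let $z(\lambda)$ be the type of the triple at $\lambda$. Comparing parities gives
$$z(\lambda+e_l)=z(\lambda)+\chi(\lambda)e_l,\qquad l=1,2,$$
where $\chi(\lambda)=1$ in the first case and $\chi(\lambda)=0$ in the second. Computing $z(\lambda+e_1+e_2)$ along both paths yields
$$\chi(\lambda)e_1+\chi(\lambda+e_1)e_2=\chi(\lambda)e_2+\chi(\lambda+e_2)e_1\pmod 2.$$
Thus $\chi$ is constant.

Suppose $\chi\equiv0$, so that all triples have the same type. By the ordering of the primes, $\log(\omega_{\mu,1}/\omega_{\mu,3})$ then has constant sign and is bounded away from zero. By (a), $h$ grows linearly in one of the directions $\pm e_1$. This contradicts (b).

Hence the first case holds at every site. Place at each site the tile of its third colour. The equalities $\tau^3_1=\tau^1_3$ and $\tau^3_2=\tau^2_3$ show that this is a valid tiling. □

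### B.8 Theorem 5

*Proof.* Let $\Gamma$ and $\Gamma'$ be the laws of $\eta(X)$ and $\hat\eta(X)$, and let $\hat\Gamma$ be the empirical law of the $\hat\eta(X_i)$. Write $W$ for the Wasserstein distance with cost $|\cdot|$. By assumption, $W(\Gamma,\Gamma')\le\varepsilon$.

Put $L=\lfloor M^{1/(K+1)}\rfloor$. A grid in the first $m$ coordinates splits the simplex into at most $L^m$ cells of diameter at most $2m/L$. The simplex has diameter two, so $W(\Gamma',\hat\Gamma)$ is at most $2m/L$ plus the $\ell^1$ distance between the cell probabilities. By Cauchy–Schwarz,
$$\mathbb EW(\Gamma',\hat\Gamma)\le2m/L+\sqrt{L^m/M}\le4KM^{-1/(K+1)}.$$
Changing one observation changes $W$ by at most $2/M$. McDiarmid's inequality thus gives $W(\Gamma,\hat\Gamma)\le\pi_*\tau$ with probability at least $1-\alpha$.

Realize an optimal coupling of $\Gamma$ and $\hat\Gamma$ as two mechanisms with a common input that is uniform on the unit square. By Theorem 1, the first has margin $\delta(P)$. The second has associated measure $\hat\rho$, so its margin lies in $[\hat\delta_n,\hat\delta_n+m/(n+m)]$. By (8), the two margins differ by at most $W(\Gamma,\hat\Gamma)/\pi_*\le\tau$. □
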